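# Efficiency Bounds for Sparse First Stages in Fixed Designs: Transitions at $n^{1/2}$, $n^{2/3}$ and $n^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic minimax variance for a structural parameter when the first stage is an unknown combination of $s$ out of $p$ instruments and the instruments are held fixed. For smooth likelihoods and typical Gaussian designs with $p\ge n^2$, the range $s\log p=o(n)$ divides into four regimes, separated at $n^{1/2}$, $n^{2/3}$ and $n^{3/4}$. Each regime has its own exact efficiency bound. The last bound also holds for a class of deterministic designs. In the Gaussian simultaneous equation model we compute the four bounds and attain them with split-sample Post-LASSO estimators. The bounds coincide for a linear structural equation, and they are all different for any nonlinear equation with an endogenous regressor. When risk is averaged over the design, none of the three transitions occurs in this model.

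## 1. Introduction

LASSO and related methods are now a standard way to fit a first stage with many instruments. Belloni, Chernozhukov and Hansen [5] studied this approach in the linear Gaussian instrumental variables (IV) model with a fixed design. With $s$ relevant instruments out of $p$, their full-sample estimator is efficient if $s^2\log^2p=o(n)$. Their split-sample estimator is efficient under the much weaker condition $s\log p=o(n)$. Sample splitting has since become part of a general method of inference [11]. We ask what precision is possible between these two conditions once the model is not linear.

Our leading example is the simultaneous equation model

$$y_{1i}=G(y_{2i})'\alpha+\epsilon_i,\qquad y_{2i}=D_i+v_i,\qquad (\epsilon_i,v_i)'\sim N(0,\Sigma),\tag{1}$$

$$D_i=f_i'\beta,\qquad \|\beta\|_0\le s.\tag{2}$$

Here $G$ is a known vector of functions and $f_i$ is a $p$-vector of instruments. As in [5], the design $F=[f_1,\dots,f_n]'$ is fixed, so a procedure must work for the observed $F$ and every sparse $\beta$. Put

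$$\bar s=s\log p,\qquad \delta=\sqrt{\bar s/n},\qquad(\gamma_0,\dots,\gamma_4)=(0,\tfrac12,\tfrac23,\tfrac34,1).$$

We call $n^{\gamma_{j-1}}\ll\bar s\ll n^{\gamma_j}$ *regime $j$*. Further notation is in Appendix A.

Our first main result covers smooth likelihoods that depend on the instruments through $D_i$. On a typical Gaussian design, the minimax variance in regime $j$ is the efficiency bound $V_j$ for a model in which $D_i$ is known up to the following perturbation.

| Regime | Range of $\bar s$ | Unknown perturbation of $D_i$ |
|---|---|---|
| 1 | $\bar s\ll n^{1/2}$ | a change of scale |
| 2 | $n^{1/2}\ll\bar s\ll n^{2/3}$ | a small random effect with arbitrary mean function and constant variance |
| 3 | $n^{2/3}\ll\bar s\ll n^{3/4}$ | a small random effect with arbitrary mean and variance functions |
| 4 | $n^{3/4}\ll\bar s\ll n$ | an arbitrary random effect, including rare large jumps |

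The model itself has no random effects and no approximation error. These perturbations arise because exactly sparse vectors can imitate them on a fixed design. Independent effects $N(m_i,\tau^2(1+w_i))$ can be imitated when

$$n\tau^2+\|m\|^2/\tau^2+\|w\|^2\ll\bar s .\tag{3}$$

Minimizing over $\tau$ gives the three thresholds. Changing the means by $n^{-1/2}$ costs $n^{1/2}$. Changing the variances by $n^{-1/2}$ costs $n^{2/3}$. Placing jumps at $\sqrt n$ observations costs $n^{3/4}$.

Our second main result concerns model (1). We give the four bounds in closed form and construct feasible estimators that attain them. For $G(y)=y$ the bounds agree, in line with [5]. If $G$ is not affine and $y_{2i}$ is endogenous, every transition occurs. If instead $\beta$ is fixed first and risk is averaged over $F$, the smallest bound is attainable whenever $\bar s=o(n)$. Validity conditional on the instruments therefore has a first-order price.

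**Earlier work.** Janková and van de Geer [15] derive efficiency bounds for sparse models under $\bar s=o(\sqrt n)$. Beyond that range, [10, 16] study rates for a regression coefficient under random design. Differences between fixed and random designs appear in [9, 24].

The scores that attain our bounds are built from known constructions: projected scores [25], higher-order orthogonal moments [8, 21], and conditional or exactly unbiased scores [1, 20]. Higher-order influence functions are developed in [23], and [13] studies the cost of second-order orthogonality. The lower bounds in [3, 17] concern rates when the nuisance error is arbitrary within a ball. Amemiya [2] showed that maximum likelihood can improve on optimal IV in nonlinear equations. To our knowledge, exact fixed-design bounds for $\bar s\gg\sqrt n$ are new, as are the transitions at $n^{2/3}$ and $n^{3/4}$ in this setting.

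The proof of Lemma 1 combines soft covering [12, 26] with the second moment method of sparse detection [14]. The proof of Theorem 3 uses moment matching [19] and Lindeberg's replacement argument.

We do not treat the boundary cases $\bar s\asymp n^{\gamma_j}$. The bounds in regimes 2 and 3 are proved only for Gaussian designs.

## 2. The Efficiency Bound with a Generic Likelihood

### 2.1. Regularity conditions

Given $F$, let the random vectors $Y_i$ be independent with densities $\ell(y;\theta,D_i)$, where $D_i$ obeys (2). The parameter $\theta$ has fixed dimension and the target is $c'\theta$. With $\ell_d=\ell(\cdot\,;\theta,d)$, define

$$S=\partial_\theta\ell_d/\ell_d,\qquad N_k=\partial_d^k\ell_d/\ell_d,\qquad \Lambda_z=\ell_{d+z}/\ell_d-1 .$$

**Condition LK.** *Let $\Theta$ be a closed ball around $\theta_0$. For each $y$, the density is positive and infinitely differentiable in $(\theta,d)$, and it and each of its derivatives are bounded on $\Theta\times\mathbb R$. For all $\theta\in\Theta$ and $d,z\in\mathbb R$,*

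$$\mathrm E_{\theta,d}N_k^4\le C_k,\qquad \mathrm E_{\theta,d}\|S\|^4\le C(1+d^4),\qquad \int\ell_{d+z}^4/\ell_d^3\le e^{Cz^2}.$$

**Condition GD.** *The design is a realization of i.i.d. rows $f_i\sim N(0,\Gamma)$, and the eigenvalues of $\Gamma$ lie in $[1/K,K]$. Also $p\ge n^2$, $s\ge2$ and $\bar s=o(n)$.*

Fix $Q>0$ and nonrandom vectors $\beta_0=\beta_{0,n}$ with $\|\beta_0\|_0\le s/2$ and $\beta_0'\Gamma\beta_0=Q$. Call $\beta_n$ *admissible* if $\|\beta_n\|_0\le s$ and $\beta_n'\Gamma\beta_n\to Q$. A statement holds *for typical designs* if there are sets $\mathcal F_n$ with $P(F\in\mathcal F_n)\to1$ such that it holds along every sequence $F_n\in\mathcal F_n$. The parameters may depend on $F_n$.

For the upper bounds we divide the sample into halves $k=a,b$ and compute $\hat\beta^k$ from half $k$.

**Condition FS.** *For typical designs and admissible $\beta=\beta_n$, each $\hat\beta=\hat\beta^k$ obeys*

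$$\|\hat\beta\|_0\lesssim_Ps,\qquad\|\hat\beta-\beta\|\lesssim_P\delta,\qquad|\hat\beta'\Gamma(\hat\beta-\beta)|\lesssim_P\delta^2+n^{-1/2}.\tag{4}$$

Appendix A verifies this condition in model (1) for Post-LASSO and Post-$\sqrt{\text{LASSO}}$.

To define the bounds, let $D\sim H=N(0,Q)$ and $Y\mid D\sim\ell(\cdot\,;\theta_0,D)$. Let $a,a_1,a_2$ range over bounded continuous functions and $z$ over $\mathbb R$. Define the following closed linear spans in $L^2$:

$$\mathcal T_1=[DN_1],\quad \mathcal T_2=[a(D)N_1,\ N_2],\quad \mathcal T_3=[a_1(D)N_1,\ a_2(D)N_2],\quad \mathcal T_4=[a(D)\Lambda_z].$$

The spaces are nested, because each $N_k$ is an $L^2$ limit of difference quotients of $\Lambda_z$. With $0/0=0$ and $\min\emptyset=\infty$, set

$$V_j=\sup_{h,\ g\in\mathcal T_j}\frac{(c'h)^2}{\mathrm E(h'S-g)^2}=\min\{\mathrm E\varphi^2:\ \mathrm E[\varphi\mid D]=0,\ \varphi\perp\mathcal T_j,\ \mathrm E[\varphi S]=c\}.\tag{5}$$

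Let $L$ be a bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. Put $\mathsf r(V)=\mathrm EL(N(0,V))$ and $\mathsf r(\infty)=\sup L$. The local minimax risk for the design $F$ is

$$\mathcal R_n(F,M)=\inf_{\hat a}\ \sup\ \mathrm E_{\theta,\beta}\big[L(\sqrt n(\hat a-c'\theta))\mid F\big].$$

The supremum is over $\|\theta-\theta_0\|\le M/\sqrt n$, $\|\beta\|_0\le s$ and $\|\beta-\beta_0\|\le1/\log n$.

### 2.2. Results

**Theorem 1 (Generic Lower Bound).** *Assume Conditions LK and GD, and let $\bar s\gg n^{\gamma_{j-1}}$. For every $\varepsilon>0$ there is $M$ such that $\mathcal R_n(F,M)\ge\mathsf r(V_j)-\varepsilon$ with probability tending to one.*

**Theorem 2 (Generic Attainability via Sample Splitting).** *Assume Conditions LK and GD, and Condition FS at $\theta_0$. Suppose that at $\theta_0$ the functions $N_1,N_2$ are linearly independent for every $d$. If $j=4$, suppose also that $d$ has a complete sufficient statistic at $\theta_0$.*

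*Let $\bar s\ll n^{\gamma_j}$, $V_j<\infty$ and $\varepsilon>0$. There are an estimator $\hat a$ and a number $V\le V_j+\varepsilon$ such that, for typical designs, all admissible $\beta_n$ and all $\theta_n=\theta_0+O(n^{-1/2})$,*

$$\sqrt n(\hat a-c'\theta_n)\to_dN(0,V).$$

*Consequently, in regime $j$, $\mathcal R_n(F,M)\to\mathsf r(V_j)$ in probability as $n\to\infty$ and then $M\to\infty$.*

The estimator in Theorem 2 uses the center $\theta_0$. The estimators in Section 4 do not.

The minimizer in (5) is unique. Thus, when $V_1<\infty$, we have $V_1=V_4$ exactly when the efficient influence function of regime 1 keeps mean zero at every wrong value of the first stage. This characterizes the models in which $s^2\log^2p=o(n)$ can be relaxed to $s\log p=o(n)$ at no cost.

The last lower bound needs neither a random design nor a very large $p$.

**Theorem 3 (Lower Bound for Deterministic Designs).** *Assume Condition LK. Let the designs satisfy $\max_j\mathbb E_n[f_{ij}^2]\le K$ and $\log p\lesssim\log n$. Suppose that $F$ has a right inverse $F^+$ with*

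$$\sqrt p\,\|F^+\|_{\rm op}+p\max_{j,i}|F^+_{ji}|\le n^{o(1)}.\tag{6}$$

*Let $\|\beta_0\|_0\le s/2$, let the empirical law of $f_i'\beta_0$ converge in $W_2$ to some $H$, and compute $V_4$ under this $H$. If $\liminf\log s/\log n>3/4$, then*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathcal R_n(F,M)\ge\mathsf r(V_4).$$

Condition (6) holds if $F$ has bounded entries and $FF'=pI$, even with $p=n$. It also holds for typical Gaussian designs $F=Z\Gamma^{1/2}$ with $2n\le p\le n^C$. In that case take $F^+=\Gamma^{-1/2}Z'(ZZ')^{-1}$ and use the rotation invariance of $Z$.

Theorems 1 and 2 rest on two lemmas. The first makes (3) precise. Write $D^0=F\beta_0$.

**Lemma 1 (Sparse Imitation of Random Effects).** *Assume Conditions LK and GD, and let $A_n=o(\bar s)$ with $A_n\le n^{4/5}$. Condition on $D^0$. Let $\tau>0$, $m\in\mathbb R^n$ and $w\in[-\frac14,\frac14]^n$ satisfy*

$$n\tau^2+\|m\|^2/\tau^2+\|w\|^2\le A_n,$$

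*with either $w=0$ or $\|m\|_\infty\le\tau$. Let $\bar P$ be the law of the data when the $D_i$ are independent $N(D_i^0+m_i,\tau^2(1+w_i))$.*

*There is a prior, depending on $F$, on $\{\beta:\|\beta\|_0\le s,\ \|\beta-\beta_0\|\le\sqrt K\tau\}$ whose mixture law $P_F$ satisfies*

$$\mathrm E\big[\|P_F-\bar P\|_1\mid D^0\big]\to0,$$

*uniformly in $\theta\in\Theta$, $D^0$, $\tau$, $m$ and $w$.*

The second lemma shows that sparse vectors cannot do more harm than this. We apply it to the bias function $B(d,z)=\mathrm E_{\theta,d+z}\varphi(Y,d)$ of a score $\varphi$.

**Lemma 2 (Bias from the First Stage).** *Assume Condition GD and let $j\le3$. Let $\omega$ range over a compact ball, and let $Q(\omega)$ be bounded away from $0$ and $\infty$. Let $B(d,z;\omega)$ be smooth, with each partial derivative bounded by a polynomial in $(d,z)$. Write $B_k(d)=\partial_z^kB(d,0)$. Suppose that*

$$|B_1(d)|\le C(1+|d|),\qquad|B-B_1z|\le Cz^2,\qquad|\partial_z^kB|\le C(1+|z|)\quad(k=2,3,4).$$

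*With $D\sim N(0,Q(\omega))$, suppose also that:*

- *if $j=1$, $\mathrm E[DB_1(D)]=0$;*
- *if $j=2$, $B_1=0$ and $\mathrm EB_2(D)=0$;*
- *if $j=3$, $B_1=B_2=0$.*

*Let $\hat\beta$ obey (4), let $|\hat\beta'\Gamma\hat\beta-Q(\hat\omega)|\lesssim_P\delta$, and put $z_i=f_i'(\beta-\hat\beta)$. Then, for typical designs and on either half,*

$$\mathbb E_{n_k}[B(f_i'\hat\beta,z_i;\hat\omega)]=O_P(\delta^{j+1})+o_P(n^{-1/2}).$$

*The corresponding average of $\partial_z^2B$ is $O_P(\delta)$ if $\mathrm EB_2(D)=0$, and $O_P(\delta^2+n^{-1/2})$ if $B_2=0$.*

For $j\le3$, we have $\delta^{j+1}\ll n^{-1/2}$ exactly when $\bar s\ll n^{\gamma_j}$. The two lemmas therefore give the same thresholds, including the factor $\log p$.

## 3. Examples: Each Threshold Can End Root-$n$ Estimation

The following one-equation models satisfy Condition LK. By Theorem 1, $V_j=\infty$ rules out uniform $\sqrt n$-consistency once $\bar s\gg n^{\gamma_{j-1}}$.

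**1. An intercept.** Let $Y\sim N(\theta+D,1)$. Then $S=N_1$, so $V_1=1$ and $V_2=\infty$.

**2. Heteroscedasticity.** Let $Y\sim N(D,1+\theta\tanh D)$ and $\theta_0=0$. Then $S=\tanh(D)N_2/2$. Hence $V_1=V_2=2/\mathrm E\tanh^2D$ and $V_3=\infty$.

**3. A non-Gaussian scale.** Let $Y=D+\theta\xi$, with $\xi$ standard logistic and $\theta_0>0$. Each $N_k$ is a polynomial of degree $k$ in the logistic distribution function evaluated at $\xi$. These polynomials are complete, so $S\in\mathcal T_4$ and $V_4=\infty$. The score is an unbounded function of $\xi$, so it is not in $\mathcal T_3$, and $V_3<\infty$.

## 4. Properties of LASSO-Based Estimators in the Simultaneous Equation Model

### 4.1. The four efficient scores

In model (1), let $\Sigma$ be positive definite. Let the components of $G$ be linearly independent and smooth, with bounded derivatives of every order $k\ge1$. Condition LK then holds.

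Let $\rho=\operatorname{Corr}(\epsilon_i,v_i)$ and $\bar\rho=\sqrt{1-\rho^2}$. Define

$$e=\frac{y_1-G(y_2)'\alpha}{\sigma_\epsilon},\qquad\nu=\frac{y_2-d}{\sigma_v},\qquad\eta=\frac{e-\rho\nu}{\bar\rho},\qquad u=\frac{\nu-\rho e}{\bar\rho}.$$

At the true parameters, both $(\nu,\eta)$ and $(e,u)$ are standard bivariate normal. With $h_k$ the orthonormal Hermite polynomials, write

$$G(d+\sigma_v\nu)=\sum_{k\ge0}G_k(d)h_k(\nu)=G_0(d)+G_1(d)\nu+R(\nu,d).$$

Thus $G_0(D)$ is the optimal instrument. Put $\pi=\mathrm E[DG_0(D)]/Q$ and $\tilde G_1=G_1-\mathrm EG_1(D)$, and define

$$\begin{aligned}
\psi_2&=\bar\rho\,G_0e+\tilde G_1\eta\nu+\eta R, &\qquad \psi_1&=\psi_2-\rho(G_0-\pi d)u,\\
\psi_3&=\psi_2+\rho\bar\rho\,\tilde G_1(u^2-1), &\qquad \psi_4&=\psi_3-\mathrm E[\eta R\mid u,d].
\end{aligned}$$

The information matrices $J_j=\mathrm E[\psi_j\psi_j']/(\sigma_\epsilon^2\bar\rho^2)$ are given by

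$$\begin{aligned}
\sigma_\epsilon^2J_2&=\mathrm E[G_0G_0']+\bar\rho^{-2}\Big(\operatorname{Var}G_1+\sum_{k\ge2}\mathrm E[G_kG_k']\Big),\\
\sigma_\epsilon^2(J_1-J_2)&=\rho^2\bar\rho^{-2}\big(\mathrm E[G_0G_0']-Q\pi\pi'\big),\\
\sigma_\epsilon^2(J_2-J_3)&=2\rho^2\operatorname{Var}G_1,\\
\sigma_\epsilon^2(J_3-J_4)&=\rho^2\sum_{k\ge2}(k+1)\bar\rho^{\,2(k-1)}\mathrm E[G_kG_k'].
\end{aligned}\tag{7}$$

### 4.2. Results for feasible estimators

Write $\vartheta=(\alpha,\sigma_\epsilon^2,\sigma_{\epsilon v})$, $\lambda=(\sigma_v^2,Q)$ and

$$\varphi_j(y;\vartheta,\lambda,d)=J_j^{-1}\psi_j/(\sigma_\epsilon\bar\rho).$$

Fit the first stage on each half by Post-$\sqrt{\text{LASSO}}$, or by any method obeying (4). For observation $i$, let $\hat D_i$ be the prediction from the other half. Let $\hat\lambda_i$ consist of that half's mean squared residual and mean squared fitted value.

Let $\tilde\alpha$ be the IV estimator with instruments $G_0(\hat D_i)$, computed with the estimated $\sigma_v$, and let $\tilde\epsilon_i$ be its residuals. Set $\tilde\vartheta=(\tilde\alpha,\mathbb E_n[\tilde\epsilon_i^2],\mathbb E_n[\tilde\epsilon_iy_{2i}])$ and

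$$\hat\alpha_j=\tilde\alpha+\mathbb E_n[\varphi_j(Y_i;\tilde\vartheta,\hat\lambda_i,\hat D_i)].$$

These estimators require no knowledge of $\Gamma$ or $s$.

**Theorem 4 (Efficient Estimation with a Fixed Design).** *In the model of Section 4.1, assume Condition GD. For the target $c'\alpha$ we have $V_j=c'J_j^{-1}c$. If $\bar s\ll n^{\gamma_j}$, then for typical designs, all $\theta_n\to\theta_0$ and all admissible $\beta_n$,*

$$\sqrt n(\hat\alpha_j-\alpha_n)\to_dN(0,J_j^{-1}).$$

*Hence $\hat\alpha_j$ is locally asymptotically minimax in regime $j$. If $G(y)=y$, every $J_j$ equals $Q/\sigma_\epsilon^2$. If $\rho\ne0$ and $G$ is not affine, all three differences in (7) are nonzero.*

For $k\ge1$ we have $(k+1)\rho^2\bar\rho^{2k}\le1/2$. It follows from (7) that $J_4\succeq\mathrm E[G_0G_0']/\sigma_\epsilon^2$, with equality only for affine $G$. So for a nonlinear equation, $\hat\alpha_4$ improves on the infeasible optimal IV estimator throughout the range $\bar s=o(n)$.

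The score $\psi_4$ is exactly unbiased, and its analysis uses little about the design. Suppose that:

- both first-stage fits are consistent in $\|\cdot\|_{2,n}$;
- the empirical law of $D_i$ on each half converges in $W_2$ to some $H$;
- $\mathrm E_H[G_0G_0']$ is nonsingular.

Replace moments under $N(0,Q)$ by averages over the other half's fitted values. The proof for $j=4$ then applies unchanged, and the bound of Theorem 3 is attained.

**Theorem 5 (No Transitions with a Random Design).** *In the setting of Theorem 4, let $\theta_n\to\theta_0$ and the admissible $\beta_n$ be nonrandom, and let probabilities include the draw of $F$. There is a split-sample estimator $\check\alpha$ such that, whenever $\bar s=o(n)$,*

$$\sqrt n(\check\alpha-\alpha_n)\to_dN(0,J_1^{-1}).$$

## Appendix A. Notation and Standard Facts

Averages over the sample and over half $k$ are written $\mathbb E_n$ and $\mathbb E_{n_k}$, and $\|x_i\|_{2,n}^2=\mathbb E_n[x_i^2]$. The relations $a\ll b$, $a\lesssim b$ and $a\lesssim_Pb$ mean $a=o(b)$, $a=O(b)$ and $a=O_P(b)$. Convergence in $W_2$ is weak convergence together with convergence of second moments.

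For typical Gaussian designs and each fixed $M$, the following hold on each half, uniformly over $Ms$-sparse $b,\tilde b$:

$$|\mathbb E_{n_k}[f_i'b\,f_i'\tilde b]-b'\Gamma\tilde b|\lesssim\delta\|b\|\|\tilde b\|,\qquad \mathbb E_{n_k}[(f_i'b)^4]\lesssim(1+\bar s^2/n)\|b\|^4,\tag{A.1}$$

$$W_2\big(\text{empirical law of }f_i'b,\ N(0,b'\Gamma b)\big)=o(\|b\|).\tag{A.2}$$

Indeed, the $\ell_2$ norm, the $\ell_4$ norm and $\sqrt{n_k}\,W_2$ are 1-Lipschitz functions of the vector $(f_i'b)_i$. Gaussian concentration, a net of log-cardinality $O(\bar s)$ and polarization give the claims. The restricted eigenvalue condition also holds on each half [22]. All constants $M$ are handled at once by intersecting the good events over $M\le M_n$, with $M_n\to\infty$ slowly.

We now verify Condition FS in model (1). Under these eigenvalue bounds and $\bar s=o(n)$, Post-LASSO and Post-$\sqrt{\text{LASSO}}$ with the penalties of [5] satisfy the first two bounds in (4); see [5, Lemmas 1 and 2] and [4, 6]. For the third, the least squares normal equations give

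$$\mathbb E_{n_k}[f_i'\hat\beta\,f_i'(\hat\beta-\beta)]=\mathbb E_{n_k}[D_iv_i]+\mathbb E_{n_k}[v_if_i'](\hat\beta-\beta)=O_P(n^{-1/2}+\delta^2),$$

because $\|\mathbb E_{n_k}[v_if_i]\|_\infty\lesssim_P\sqrt{\log p/n}$. Now apply (A.1).

## Appendix B. Proof of Lemma 1

**Step 0.** Let $q=\min(\lfloor s/2\rfloor,\lfloor n^{4/5}\rfloor)$. Then $A_n=o(q\log p)$ and $q\le p^{2/5}$. Choose $q$ disjoint blocks of $p_0=\lfloor p/(2q)\rfloor$ coordinates outside the support of $\beta_0$.

Let $x$ have one entry $\pm1$ in each block and zeros elsewhere, with positions and signs independent and uniform. Since $\cosh t-1\le t^2e^{|t|}$, every $y\in\mathbb R^p$ and $\varkappa>0$ satisfy

$$\mathrm Ee^{\varkappa y'x}\le\exp\big(\varkappa^2\|y\|^2e^{\varkappa\|y\|_\infty}/p_0\big).\tag{B.1}$$

Put $\tilde\Gamma=\Gamma-\Gamma\beta_0\beta_0'\Gamma/Q$. Then $\|\tilde\Gamma\|_{\rm op}\le K$ and

$$x'\tilde\Gamma x=\min_t(x-t\beta_0)'\Gamma(x-t\beta_0)\ge q/K.$$

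Define

$$b(x)=\frac{x-\beta_0\beta_0'\Gamma x/Q}{(x'\tilde\Gamma x)^{1/2}}.$$

We have $b(x)'\Gamma b(x)=1$, $b(x)'\Gamma\beta_0=0$ and $\|\beta_0+\tau b(x)\|_0\le s$.

**Step 1.** Apply (B.1) to the rows of $\tilde\Gamma$ with $\varkappa=\log p/(2K)$. Since $p_0\gtrsim p^{3/5}$, the right side tends to one. A union bound gives $P(\|\tilde\Gamma x\|_\infty>4K)\lesssim1/p$. Let $\mu$ be the law of $x$ given $\|\tilde\Gamma x\|_\infty\le4K$.

Next apply (B.1) with $y=\tilde\Gamma x$ and $\varkappa=\log p/(40K)$. The exponent is $O(qp^{1/10}\log^2p/p_0)=o(1)$. For independent $x,\tilde x\sim\mu$ and large $n$, it follows that $\mathrm E\exp(\varkappa|x'\tilde\Gamma\tilde x|)\le4$.

The overlap $r=b(x)'\Gamma b(\tilde x)$ satisfies $|r|\le K|x'\tilde\Gamma\tilde x|/q$. Since $A_n=o(q\varkappa)$, Jensen's inequality gives, for every constant $C$,

$$\mathrm E\exp(CA_n|r|)\le4^{o(1)}\to1.\tag{B.2}$$

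**Step 2.** Let $\varpi_i$ be the density of $N(m_i,\tau^2(1+w_i))$ with respect to $N(0,\tau^2)$. Give the point $\beta_0+\tau b(x)$ the weight

$$\mu(x)\prod_i\varpi_i(\tau f_i'b(x)).$$

Let $\tilde P_F$ be the resulting unnormalized mixture density, and write $\bar P=\prod_i\bar\ell_i$.

The vector $\tau Fb(x)$ is $N(0,\tau^2I)$ and independent of $D^0$. Hence, given $D^0$, we have $\mathrm E\tilde P_F=\bar P$ and

$$\mathrm E\int\frac{(\tilde P_F-\bar P)^2}{\bar P}=\mathrm E_{x,\tilde x}\prod_i\mathcal K_i(r)-1.\tag{B.3}$$

Here

$$\mathcal K_i(r)=\mathrm E_r[\varpi_i(g)\varpi_i(\tilde g)\Phi_i(g,\tilde g)],\qquad\Phi_i(g,\tilde g)=\int\frac{\ell_{D_i^0+g}\,\ell_{D_i^0+\tilde g}}{\bar\ell_i},$$

and under $\mathrm E_r$ the variables $g,\tilde g$ are jointly normal with means zero, variances $\tau^2$ and correlation $r$.

By Mehler's formula, $\mathcal K_i$ is a power series with nonnegative coefficients and $\mathcal K_i(0)=1$. It is therefore convex on $[0,1]$, and $0\le\mathcal K_i(r)\le\mathcal K_i(|r|)$.

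**Step 3.** Put $A_{ni}=\tau^2+m_i^2/\tau^2+w_i^2$. We claim that

$$\mathcal K_i(r)\le\exp(CrA_{ni})\qquad(0\le r\le1).\tag{B.4}$$

We use $\tau\to0$, the joint convexity of $(a,b)\mapsto a^2/b$, and the bound $\int\ell_{d+z}^2/\ell_d\le e^{Cz^2}$, which follows from Condition LK.

*Case $|m_i|\le\tau$.* The measure $\varpi_i^2\cdot N(0,\tau^2)$ has total mass

$$(1-w_i^2)^{-1/2}\exp\{m_i^2/(\tau^2(1-w_i))\}.$$

Once normalized, it is Gaussian with mean $O(\tau)$ and variance $O(\tau^2)$. By convexity, $\Phi_i(g,g)\le\mathrm E_\xi e^{C(g-\xi)^2}$, where $\xi\sim N(m_i,\tau^2(1+w_i))$. Since $A_{ni}\le3$, we obtain $\mathcal K_i(1)\le1+CA_{ni}$. Convexity in $r$ gives (B.4).

*Case $w_i=0$.* A Gaussian change of mean gives

$$\mathcal K_i(r)=e^{rm_i^2/\tau^2}\,\mathrm E_r\Phi_i\big(g+(1+r)m_i,\ \tilde g+(1+r)m_i\big).$$

Hold the shift $(1+r)m_i$ fixed. The last expectation is again convex in the correlation. At correlation $0$ it is at most $e^{Cr^2m_i^2}$, by joint convexity. At correlation $1$ it is at most

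$$\mathrm E_0e^{C(rm_i+g-\tilde g)^2}\le e^{2Cr^2m_i^2}(1+C'\tau^2).$$

At correlation $r$ it is therefore at most $e^{2Cr^2m_i^2}(1+C'r\tau^2)$. This proves (B.4).

**Step 4.** By (B.2)–(B.4) and Cauchy–Schwarz, $\mathrm E\|\tilde P_F-\bar P\|_1\to0$. Normalizing the weights changes $\tilde P_F$ in $L^1$ by $|\int\tilde P_F-1|\le\|\tilde P_F-\bar P\|_1$. ∎

## Appendix C. Proof of Theorem 1

**Step 0.** Let $d_i$ be an array whose empirical law tends to $H$ in $W_2$. Let $o_i$ be offsets with $\|o_i\|_{2,n}\to0$; they are needed only for Theorem 3. Put $\theta_t=\theta_0+th/\sqrt n$.

Under $\bar P_t$, let the $Y_i$ be independent with densities $\bar\ell_{t,i}=\mathrm E\,\ell(\cdot\,;\theta_t,d_i+o_i+\xi_i)$. We use three families of effects.

- **(a)** $\xi_i=-ta_0d_i/\sqrt n$. Put $g=a_0DN_1$.
- **(b)** $\xi_i\sim N\big(-ta_1(d_i)/\sqrt n,\ \tau^2-2ta_2(d_i)/\sqrt n\big)$, where $n^{-1/2}\ll\tau^2\ll1$. Put $g=a_1N_1+a_2N_2$.
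- **(c)** $\xi_i=m_i+N(0,\tau^2)$, where $0\le\tau\to0$. For finitely many $z_l\neq0$, the variable $m_i$ equals $z_l$ with probability $(\kappa_n-ta_l(d_i))/\sqrt n$, and otherwise it is zero. Here $\kappa_n\to\infty$ and $\kappa_n\le\log n$. Put $g=\sum_la_l\Lambda_{z_l}$.

**Step 1.** We show that each family is locally asymptotically normal with information $I=\mathrm E(h'S-g)^2$. Let $\chi_{t,i}=\sqrt n\,\partial_t\log\bar\ell_{t,i}$.

In (a) and (b), $\chi_{t,i}$ is the conditional expectation given $Y_i$ of the corresponding combination of $S,N_1,N_2$. For (b) this uses the heat equation.

In (c), write $\ell^*_z=\mathrm E\,\ell(\cdot\,;\theta_t,d_i+o_i+z+N(0,\tau^2))$. Then

$$\chi_{t,i}=\mathrm E[h'S\mid Y_i]-\sum_la_l(d_i)\frac{\ell^*_{z_l}-\ell^*_0}{\bar\ell_{t,i}}.$$

For large $n$ we have $\bar\ell_{t,i}\ge\ell_0^*/2$. By joint convexity, $\int(\ell_z^*)^4/(\ell_0^*)^3\le e^{Cz^2}$.

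In all three cases, therefore, $\mathrm E_t\chi_{t,i}^4\lesssim1+d_i^4+o_i^4$ for bounded $t$.

Suppose $d_i\to d$, $o_i\to0$ and $t$ stays bounded. By Condition LK, $\bar\ell_{t,i}\to\ell_d$ and $\chi_{t,i}\to h'S-g$ pointwise. Scheffé's lemma and the fourth moment bound then give

$$\chi_{t,i}\bar\ell_{t,i}^{1/2}\to(h'S-g)\ell_d^{1/2}\quad\text{in }L^2.$$

Integrate over $t$ and use the uniform integrability of $d_i^2+o_i^2$. This yields

$$\sum_i\Big\|\bar\ell_{t,i}^{1/2}-\bar\ell_{0,i}^{1/2}-\frac t{2\sqrt n}\chi_{0,i}\bar\ell_{0,i}^{1/2}\Big\|_2^2\to0,\qquad\mathbb E_n[\mathrm E_0\chi_{0,i}^2]\to I,$$

together with the Lindeberg condition for the centered variables $\chi_{0,i}/\sqrt n$. These are Le Cam's sufficient conditions for local asymptotic normality [18].

**Step 2.** We use the Hájek–Le Cam theorem [18] in the following form. For each $\varepsilon>0$ there is a finitely supported prior on $t$, depending only on the limit experiment, under which the Bayes risk for estimating $c'\theta_t$ has lower limit at least $\mathsf r((c'h)^2/I)-\varepsilon$. If $I=0$, apply this after adding an independent observation $N(t,\sigma^2)$ with $\sigma$ large.

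By (5), we can choose $h$ and $g$ so that this bound is arbitrarily close to $\mathsf r(V_j)$. We use (a) for $j=1$, (b) with constant $a_2$ for $j=2$, (b) for $j=3$, and (c) for $j=4$.

**Step 3.** Take $d_i=D_i^0$ and $o_i=0$. It remains to approximate each of the finitely many $\bar P_t$ by a mixture over sparse $\beta$. Family (a) already has $\beta=(1-ta_0/\sqrt n)\beta_0$. For $j\ge2$, choose $\kappa_n$ so that $\kappa_nn^{\gamma_{j-1}}=o(\bar s)$.

- For $j=2$, take $\tau^2=\kappa_n/\sqrt n$. Apply Lemma 1 with variance $\tau^2-2ta_2/\sqrt n$ and $w=0$. Since $\|m\|=O(1)$, we may take $A_n\asymp\kappa_nn^{1/2}$.
- For $j=3$, take $\tau^2=n^{-1/3}$. Then $w_i=O(n^{-1/6})$ and $m_i=O(n^{-1/2})$, so we may take $A_n\asymp n^{2/3}$.
- For $j=4$, take $\tau^2=n^{-1/4}$. With probability tending to one, $\|m\|^2\le C\kappa_n\sqrt n$. Apply Lemma 1 given $m$, with $A_n\asymp\kappa_nn^{3/4}$, and average the priors over $m$.

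In each case the prior lies in the set defining $\mathcal R_n$. Its mixture is within $o_P(1)$ of $\bar P_t$ in $L^1$. The empirical law of $D_i^0$ tends to $H$ in $W_2$ in probability. Since $L$ is bounded, Step 2 gives the result. ∎

## Appendix D. Proof of Lemma 2

**Step 1.** Fix $M$. Consider $Ms$-sparse vectors $b,\Delta$ with $\|b\|\le M$ and $\|\Delta\|\le M\delta$. For $f\sim N(0,\Gamma)$, let $X=B(f'b,f'\Delta;\omega)$.

For $j=1$, the variable $X$ has sub-exponential norm $O(\delta)$. For $j=2$, this norm is $O(\delta^2)$. For $j=3$ we have $|B|\lesssim\min(|z|^3,z^2)$, so for every integer $k\ge2$,

$$\mathrm E|X|^k\le C^k\,\mathrm E|f'\Delta|^{2k+2}\le C'\,k!\,\delta^6(C'\delta^2)^{k-2}.$$

Apply Bernstein's inequality with failure probability $2e^{-C\bar s}$. For $j=3$, the deviation is of order $\delta^3\sqrt{\bar s/n}+\delta^2\bar s/n=2\delta^4$. In all three cases,

$$|\mathbb E_{n_k}[X_i]-\mathrm EX|\lesssim\delta^{j+1}.\tag{D.1}$$

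A net of mesh $n^{-C}$ for $(b,\Delta,\omega)$ has log-cardinality $O(\bar s)$. On the event $\max_{i,j}|f_{ij}|\le n$, both terms in (D.1) are Lipschitz in these arguments with a constant polynomial in $n$. Hence (D.1) holds uniformly for typical designs.

The same argument gives uniform deviations $O(\delta)$ for $B_2(f'b)$ and $O(\delta^2)$ for $B_3(f'b)f'\Delta$.

**Step 2.** Evaluate $\mathrm EX$ at $b=\hat\beta$, $\Delta=\beta-\hat\beta$ and $\omega=\hat\omega$, with $f$ a fresh draw. Write

$$U=f'b,\qquad f'\Delta=\kappa U+W,\qquad\kappa=b'\Gamma\Delta/b'\Gamma b.$$

The variable $W$ is centered normal, independent of $U$, and has variance $O_P(\delta^2)$. By (4), $|\kappa|\lesssim_P\delta^2+n^{-1/2}$. Taylor expansion in $z$ gives

$$\mathrm EX=\begin{cases}\kappa\,\mathrm E[UB_1(U)]+O_P(\delta^2),&j=1,\\[2pt] \tfrac12\mathrm E[B_2(U)]\,\mathrm EW^2+O_P(\kappa^2+\delta^3),&j=2,\\[2pt] O_P(|\kappa|\delta^2+\delta^4),&j=3.\end{cases}$$

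The last line uses $\mathrm EW=\mathrm EW^3=0$.

The variance of $U$ is $Q(\hat\omega)+O_P(\delta)$. The orthogonality conditions therefore make $\mathrm E[UB_1(U)]$ in the first line, and $\mathrm EB_2(U)$ in the second, of order $O_P(\delta)$. With (D.1), this proves the first claim.

**Step 3.** We have $\partial_z^2B=B_2(d)+B_3(d)z+O(z^2)$ and $\mathbb E_{n_k}[z_i^2]\lesssim_P\delta^2$. Also $\mathrm E[B_3(U)f'\Delta]=O(|\kappa|)$. The last sentence of Step 1 now gives the remaining claims. ∎

## Appendix E. Proof of Theorem 2

**Step 0.** Let $\mathcal C$ consist of the finite sums $\sum_la_l(d)\chi_l(y)$, with $a_l$ smooth and compactly supported and $\chi_l$ bounded. This class is dense in $L^2$.

For $j\le3$, let $\mathcal C_j$ be the subclass satisfying $\mathrm E_d[\varphi N_k]=0$ for all $d$ and all $0\le k<j$, where $N_0=1$. We claim that $\mathcal C_j$ is dense among the $L^2$ functions obeying these constraints.

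Near any point $d_0$, linear independence provides bounded $\chi_0,\dots,\chi_{j-1}$ for which the matrix $(\mathrm E_d[\chi_lN_k])$ is invertible. Its entries are smooth in $d$ by Condition LK. So for each bounded $\chi$ there are smooth coefficients $c_l(d)$, linear in $(\mathrm E_d[\chi N_k])_{k<j}$, such that

$$a(d)\Big(\chi-\sum_lc_l(d)\chi_l\Big)\in\mathcal C_j$$

for all smooth $a$ supported near $d_0$.

Suppose $g\perp\mathcal C_j$. Letting $\chi$ range over a countable determining class shows that $g(\cdot,d)$ lies in the span of $N_0,\dots,N_{j-1}$ for almost every $d$. This proves the claim.

For $j=4$, let $T$ be the complete sufficient statistic. Let $\mathcal C_4$ be the subclass of $\mathcal C$ in which $\mathrm E[\chi_l\mid T]=0$ for all $l$. A conditionally centered $\varphi\perp\mathcal T_4$ satisfies $\mathrm E_{d+z}\varphi(Y,d)=0$ for all $z$ and almost all $d$. Completeness gives $\mathrm E[\varphi\mid T,D]=0$. Approximating $\varphi$ from $\mathcal C$ and subtracting conditional expectations shows that $\varphi$ lies in the closure of $\mathcal C_4$.

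**Step 1.** Only finitely many linear constraints in (5) remain. A dense subspace stays dense within any nonempty set defined by finitely many continuous linear equations. Hence some $\varphi\in\mathcal C_j$ satisfies

$$\varphi\perp\mathcal T_j,\qquad\mathrm E[\varphi S]=c,\qquad V:=\mathrm E\varphi^2\le V_j+\varepsilon.$$

For $j=1$ and $j=2$, one orthogonality constraint depends on $Q$, namely $\mathrm E[\varphi DN_1]=0$ or $\mathrm E[\varphi N_2]=0$. Take a fixed element of $\mathcal C_j$ that violates it. Add to $\varphi$ the multiple of this element that restores the constraint under $N(0,Q')$. This defines $\varphi(y,d;Q')$, which is smooth in $Q'$ near $Q$ and equals $\varphi$ at $Q$. For $j\ge3$ no adjustment is needed.

**Step 2.** Let $\hat a=c'\theta_0+\mathbb E_n[\varphi(Y_i,\hat D_i;\hat Q_i)]$. Here $\hat D_i$ is the prediction from the other half, and $\hat Q_i$ is that half's mean squared fitted value.

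Work first under $\theta_0$, and condition on the other half. The bias function of $\varphi$ has bounded derivatives of every order. By (A.1) and Lemma 2, its average is $o_P(n^{-1/2})$ for $j\le3$. For $j=4$ it is zero. Since $\varphi$ is Lipschitz in $(d,Q')$, Chebyshev's inequality gives

$$\sqrt n(\hat a-c'\theta_0)=\sqrt n\,\mathbb E_n[\varphi(Y_i,D_i)]+o_P(1).$$

By (A.2), Step 1 of Appendix C applies to family (a) with $a_0=0$ and $d_i=D_i$. The Lindeberg theorem, Le Cam's third lemma and $\mathrm E[\varphi S]=c$ give the limit under $\theta_n$. The last assertion follows by combining this limit with Theorem 1. ∎

## Appendix F. Proof of Theorem 3

**Step 0.** Use family (c) of Appendix C with $\tau=0$ and $d_i=f_i'\beta_0$. Let $t$ range over the finite support of the prior in Step 2 there. Fix $\iota\in(0,1/8)$ with $n^{3/4+2\iota}=o(s)$, and an integer $k>1/\iota$.

Put $x=F^+m$, so that $Fx=m$, and define

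$$r_j=n^{1/4+\iota}/p+\sum_t|(F^+\mathrm E_tm)_j|.$$

Since $\|\mathrm E_tm\|\lesssim\kappa_n$, condition (6) gives $\sum_jr_j\lesssim n^{1/4+\iota}$. By (6) and Bernstein's inequality, $|x_j|\le r_j$ for all $j$ with probability tending to one.

Let $a=n^{-1/2-\iota}$ and $\pi_j=\min(1,C_0r_j/a)$, where $C_0$ is a large constant. Then $\sum_j\pi_j\lesssim n^{3/4+2\iota}$. Let the $\zeta_j$ be independent of each other and of $m$, with laws

$$(1-\pi_j)\delta_0+\pi_j\,\mathrm{Unif}[-a,a],$$

where $\delta_0$ is the point mass at zero. The law of $\zeta$ does not depend on $t$.

Consider the coefficient vector $\beta_0+x+\zeta$, and reveal $\zeta$ to the statistician. The resulting experiment is family (c) with offsets $o=F\zeta$. Since $\mathrm E\|o_i\|_{2,n}^2\le Ka^2\sum_j\pi_j\to0$, the Bayes risk bound of Appendix C applies. It remains to replace $x+\zeta$ by a sparse vector.

**Step 1.** Condition on $m$, with $|x_j|\le r_j$ for all $j$. If $\pi_j=1$, put $\chi_j=x_j+\zeta_j$.

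If $\pi_j<1$, the first $k$ moments of $(x_j+\zeta_j)/a$ differ from those of $\zeta_j/a$ by $O(\pi_j/C_0)$. For $C_0$ large, a small polynomial perturbation of the uniform density absorbs these differences. There is thus a variable $\chi_j\in[-a,a]$ that vanishes with probability $1-\pi_j$ and has the same first $k$ moments as $x_j+\zeta_j$.

Draw the $\chi_j$ independently. Then $\|\chi\|_0=o_P(s)$ and

$$\|\chi\|^2\lesssim a^2\|\chi\|_0+\|x\|^2\lesssim_Pn^{-1/4}.$$

So $\beta_0+\chi$ lies in the set defining $\mathcal R_n$ with probability tending to one.

**Step 2.** For any $d,y\in\mathbb R^n$, let $P(z)=\prod_i\ell(Y_i;\theta_t,d_i+zy_i)$. Then

$$\frac{P^{(k+1)}}P=\sum_{k_1+\dots+k_n=k+1}\frac{(k+1)!}{\prod_ik_i!}\prod_iy_i^{k_i}N_{k_i}(Y_i).$$

Since $\mathrm EN_l=0$ for $l\ge1$, terms whose multi-indices have different supports are orthogonal. Each support carries a bounded number of terms. Condition LK therefore gives $\|P^{(k+1)}\|_1\le C\|y\|^{k+1}$, uniformly in $d$ and $z$.

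Replace $x_j+\zeta_j$ by $\chi_j$ one coordinate at a time, taking $y$ to be column $j$ of $F$. The Taylor terms through order $k$ cancel. Both variables have absolute moment $O(\pi_ja^{k+1})$ of order $k+1$. The total change in $L^1$ is thus at most

$$C\sum_j\pi_j(\sqrt n\,a)^{k+1}\lesssim n^{1-\iota(k+1)}\to0 .$$

Since $L$ is bounded, the risk bound of Step 0 carries over to the sparse prior. ∎

## Appendix G. Proof of Theorem 4

**Step 0.** The score for $\alpha$ is $\eta G(y_2)/(\sigma_\epsilon\bar\rho)$. The scores for $\Sigma$ span $e^2-1$, $eu$ and $u^2-1$.

A change in $d$ shifts $u$ and leaves $e$ unchanged. Hence $N_k$ is a constant multiple of $h_k(u)$, and $\mathcal T_4$ consists of all conditionally centered $L^2$ functions of $(u,D)$.

Comparing coefficients in $\mathrm E[\eta\exp(a\nu-a^2/2+bu-b^2/2)]=-\rho b\exp(\bar\rho ab)$ gives

$$\mathrm E[\eta h_k(\nu)\mid u]=-\rho\bar\rho^{\,k}\sqrt{k+1}\,h_{k+1}(u).$$

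Now expand $\eta G(y_2)=\sum_kG_k(D)\eta h_k(\nu)$. The terms are Hermite polynomials of different total degrees, so they can be projected separately on the span of $\mathcal T_j$ and the $\Sigma$-scores. Using $\eta=\bar\rho e-\rho u$, the residual is $\psi_j$. This proves (7) and the formula for $V_j$.

Gaussian convolution is injective on functions of linear growth. Hence $\mathrm E[G_0G_0']$ is nonsingular, and so is every $J_j$. If $\rho\ne0$ and any difference in (7) vanishes, then $G_0$ is affine, because $G_k$ is a multiple of its $k$th derivative. In that case $G$ is affine.

**Step 1.** By (4) and (A.1), the estimated instruments are consistent in $\|\cdot\|_{2,n}$. By (A.2), the IV denominator tends to $\mathrm E[G_0G_0']$. Conditioning on the other half, as in [5], shows that the average of the instruments times $\epsilon_i$ is $O_P(n^{-1/2})$. Hence $\tilde\alpha$, and then $\tilde\vartheta$, are $\sqrt n$-consistent.

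The bounds in Appendix A also give

$$\hat\sigma_v^2-\sigma_v^2=O_P(\delta^2+n^{-1/2}),\qquad\hat Q-\hat\beta'\Gamma\hat\beta=O_P(\delta).\tag{G.1}$$

**Step 2.** Put $z_i=D_i-\hat D_i$ and $W_i=1+|\epsilon_i|+|v_i|$. The function $G_0$ grows at most linearly and $G_1$ is bounded. The function $R$ is Lipschitz in $\nu$ and is $O(1+|\nu|)$, uniformly in $d$. Also $\max_i|D_i|\lesssim\sqrt n$.

For $\vartheta=\vartheta_n+O(n^{-1/2})$ and $\lambda$ near its limit, these facts give the following bounds at $d=\hat D_i$:

$$\begin{aligned}\|\varphi_j\|&\lesssim W_i^2\big(1+|D_i|+|z_i|+1\{j\le3\}z_i^2+1\{j=1\}|D_iz_i|\big),\\ \|\partial_\vartheta\varphi_j\|&\lesssim W_i^2(1+D_i^2+z_i^2).\end{aligned}\tag{G.2}$$

There is no $z_i^2$ term for $j=4$ because $R-\mathrm E[R\mid u,d]=O(1+|e|)$ and

$$\eta\nu+\rho\bar\rho(u^2-1)=\rho\bar\rho(e^2-1)+(\bar\rho^2-\rho^2)eu.$$

The $D_i^2$ are uniformly integrable by (A.2). Moreover $\mathbb E_n[z_i^2]\to_P0$, and $z_i$ is independent of $W_i$. Truncation, continuity and the law of large numbers give

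$$\mathbb E_n[\partial_\vartheta\varphi_j]\to_P\mathrm E[\partial_\vartheta\varphi_j]=-\mathrm E[\varphi_jS_\vartheta']=-(I,0,0),$$

uniformly over such $\vartheta$. The first equality comes from differentiating $\mathrm E_{\theta,d}\varphi_j=0$. A Taylor expansion now yields

$$\sqrt n(\hat\alpha_j-\alpha_n)=\sqrt n\,\mathbb E_n[\varphi_j(Y_i;\vartheta_n,\hat\lambda_i,\hat D_i)]+o_P(1).\tag{G.3}$$

**Step 3.** We bound the conditional mean of the average in (G.3). Let $T_i=y_{2i}-\sigma_{\epsilon v}\epsilon_i/\sigma_\epsilon^2$. This variable is independent of $\epsilon_i$ and has law $N(D_i,\sigma_u^2)$, where $\sigma_u^2=\sigma_v^2-\sigma_{\epsilon v}^2/\sigma_\epsilon^2$.

Put $\varsigma=\sigma_v^2-\hat\sigma_v^2$. In (G.3) we have

$$e=\epsilon_i/\sigma_\epsilon,\qquad u=(T_i-\hat D_i)/(\sigma_u^2-\varsigma)^{1/2}.$$

For $j=4$ the conditional mean is zero, since $\psi_4$ integrates to zero over $e$ for every $u$.

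For $j\le3$, let $B$ be the bias function of a component of $\varphi_j$ at $\hat\omega=(\vartheta_n,\hat\lambda)$. The score $\psi_j$ is the sum of two parts. The first is linear in $(e,u)$, with coefficients $O(1+|d|)$. The second is $O(1+e^2+u^2)$, and each of its $u$-derivatives is $O(1+|e|+|u|)$. So $B$ satisfies the growth conditions of Lemma 2.

Step 0 gives the orthogonality conditions. It also gives $\mathrm EB_2(D)=0$, because $\psi_j$ is orthogonal to the $\Sigma$-scores.

The true variance of $T_i$ exceeds the working variance by $\varsigma$. By the heat equation, the conditional mean of the $i$th summand is

$$B(\hat D_i,z_i)+\tfrac12\varsigma\,\partial_z^2B(\hat D_i,z_i)+O\big(\varsigma^2(1+|z_i|)\big).$$

By Lemma 2 and (G.1), its average is $O_P(\delta^{j+1})+o_P(n^{-1/2})=o_P(n^{-1/2})$.

**Step 4.** For $j\le3$, (A.1) gives

$$\mathbb E_n[z_i^4]\lesssim_P\delta^4+\bar s^4/n^3\to0.$$

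For $j=1$ it also gives $\mathbb E_n[D_i^4]\lesssim1$, and hence $\mathbb E_n[D_i^2z_i^2]\to_P0$.

Let $\lambda_n$ consist of the true $\sigma_v^2$ and $Q$. By (G.2), continuity and uniform integrability, the summands in (G.3) differ from $\varphi_j(Y_i;\vartheta_n,\lambda_n,D_i)$ by terms whose average conditional second moment tends to zero. Step 3 and Chebyshev's inequality on each half give

$$\sqrt n(\hat\alpha_j-\alpha_n)=\sqrt n\,\mathbb E_n[\varphi_j(Y_i;\vartheta_n,\lambda_n,D_i)]+o_P(1).$$

These summands are independent and centered. The result follows from (A.2) and the Lindeberg theorem. ∎

## Appendix H. Proof of Theorem 5

Condition on half $b$, including its design, and let $\hat D_i=f_i'\hat\beta^b$ on half $a$. Since $\beta_n$ is nonrandom, Gaussian regression gives

$$D_i=\kappa\hat D_i+W_i,\qquad\kappa=\frac{\hat\beta^{b\prime}\Gamma\beta_n}{\hat\beta^{b\prime}\Gamma\hat\beta^b}.$$

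Here $W_i$ is centered normal and independent of $(\hat D_i,\epsilon_i,v_i)$. By (4), $\kappa\to_P1$ and the variance of $W_i$ tends to zero in probability.

The pairs $(Y_i,\hat D_i)$ on half $a$ are therefore an i.i.d. sample from model (1) with the single instrument $\hat D_i$ and first-stage error $v_i+W_i$. This is a regular parametric model with nonsingular information. Its parameters are $\alpha$, the error covariance, $\kappa$ and the variance of the instrument, and they converge in probability to a fixed interior point. By Step 0 of Appendix G, its efficient influence function for $\alpha$ is $\varphi_1$.

In a regular parametric model, Le Cam's one-step estimator is asymptotically linear in the efficient influence function along convergent parameter sequences [7, Section 2.5]. Let $\check\alpha_a$ be this estimator, started from least squares and IV estimates.

Its influence function differs from $\varphi_1(Y_i;\vartheta_n,\lambda_n,D_i)$ by a conditionally centered variable whose second moment tends to zero. Hence

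$$\sqrt{n_a}(\check\alpha_a-\alpha_n)=\sqrt{n_a}\,\mathbb E_{n_a}[\varphi_1(Y_i;\vartheta_n,\lambda_n,D_i)]+o_P(1).$$

Exchange the halves and put $\check\alpha=(\check\alpha_a+\check\alpha_b)/2$. The central limit theorem completes the proof. ∎

## References

[1] S. Amari and M. Kawanabe. Information geometry of estimating functions in semi-parametric statistical models. *Bernoulli* 3, 1997.

[2] T. Amemiya. The maximum likelihood and the nonlinear three-stage least squares estimator in the general nonlinear simultaneous equation model. *Econometrica* 45, 1977.

[3] S. Balakrishnan, E. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

[4] A. Belloni and V. Chernozhukov. Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19, 2013.

[5] A. Belloni, V. Chernozhukov and C. Hansen. LASSO methods for Gaussian instrumental variables models. arXiv:1012.1297, 2010.

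[6] A. Belloni, V. Chernozhukov and L. Wang. Pivotal estimation via square-root Lasso in nonparametric regression. *Annals of Statistics* 42, 2014.

[7] P. Bickel, C. Klaassen, Y. Ritov and J. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

[8] S. Bonhomme, K. Jochmans and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, 2024.

[9] L. Brown. An ancillarity paradox which appears in multiple linear regression. *Annals of Statistics* 18, 1990.

[10] T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45, 2017.

[11] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, 2018.

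[12] P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory* 59, 2013.

[13] J. C. Escanciano and J. R. Terschuur. The statistical cost of second-order orthogonality. arXiv:2611.25702, 2026.

[14] Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics* 4, 2010.

[15] J. Janková and S. van de Geer. Semiparametric efficiency bounds for high-dimensional models. *Annals of Statistics* 46, 2018.

[16] A. Javanmard and A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. *Annals of Statistics* 46, 2018.

[17] J. Jin, L. Mackey and V. Syrgkanis. It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275, 2025.

[18] L. Le Cam and G. Yang. *Asymptotics in Statistics: Some Basic Concepts*. Second edition, Springer, 2000.

[19] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 1999.

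[20] B. Lindsay. Conditional score functions: some optimality results. *Biometrika* 69, 1982.

[21] L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: power and limitations. *International Conference on Machine Learning*, 2018.

[22] G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* 11, 2010.

[23] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.

[24] N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics* 6, 2012.

[25] R. Waterman and B. Lindsay. Projected score methods for approximating conditional scores. *Biometrika* 83, 1996.

[26] A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21, 1975.
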